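# EXTENSION OF INTEGRAL FUNCTIONALS FROM A SET OF MEASURABLE SELECTIONS: SHARP HÖLDER AND LIPSCHITZ CONSTANTS

Claude

*Autonomous unpublished manuscript*

# APPLICATIONS TO STOCHASTIC PROGRAMS

**Abstract.** Let $1<p<\infty$, $1/p+1/q=1$, and let $\mathcal T\neq\emptyset$ be the set of $L^p$-selections of a closed-valued measurable multifunction $\Gamma$ into $\mathbb R^n$. We ask whether an integral functional which is Hölder or Lipschitz on $\mathcal T$ extends to an *integral* functional with the same property on $L^p$. For a Hölder exponent $\alpha<1$ it always does, and the best universal factor lost in the constant is $p^{-1}[(p-\alpha)/(1-\alpha)]^{1-\alpha/p}$. For Lipschitz functionals and an atomless measure, the best factor is the essential supremum of the distortion of the sets $\Gamma(s)$. For a constant $\Gamma$ and $m$ equally likely scenarios, the Lipschitz factor either has a finite limit, or is equivalent to $p^{-1}(\log m)^{1/q}$, or equals $m^{1/q}$. The extension theorems carry over, with dimension-dependent constants, to nonanticipative decision rules under stagewise constraints.

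## 0. INTRODUCTION

In [7], Hiriart-Urruty considers the functional

$$I_f(x)=\int_S f(s,x(s))\,d\nu(s)$$

on the set $\mathcal T$ of selections of a multifunction $\Gamma$. His assumption $(\mathcal A_2)$ is that the Lipschitz constant $k_f(s)$ of $f(s,\cdot)$ on $\Gamma(s)$ belongs to $L^q$. The process of [6], applied for each $s$, then gives an integrand $f_{\Gamma,k}$ whose integral is Lipschitz on all of $L^p$.

Suppose we know only that *the functional* $I_f$ is Lipschitz on $\mathcal T$. McShane's theorem [8] extends it to $L^p$ with the same constant. That extension need not be an integral, so it cannot be analysed scenario by scenario. Can the Lipschitz property and the integral form be kept together, and at what price?

The closest earlier results concern $\Gamma(s)=\mathbb R^n$, where the Lipschitz property of $I_f$ is equivalent to $k_f\in L^q$; see Giner [4]. Two other known facts enter our arguments. Testing a linear functional on indicator functions yields only a weak $L^q$ bound ([9], Chapter V), and on quasiconvex sets the local Lipschitz constants control the global one (see [3]). We know of no previous treatment of the extension problem itself.

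In Section 1 we construct, for an arbitrary $\Gamma$, an integral extension whose modulus of continuity is an explicit transform of the given one. Hölder functionals thus extend with a universal loss, which we compute exactly. Lipschitz functionals on a bounded $\mathcal T$ extend with a modulus of order $\varepsilon(\log1/\varepsilon)^{1/q}$, and in general with no better one.

Section 2 determines when the Lipschitz property survives. For an atomless measure, the best constant is a geometric invariant of $\Gamma$, independent of $p\in(1,\infty)$. For a constant $\Gamma$ over an atomless probability space, the Lipschitz property of $I_f$ has exactly one of three consequences: $k_f$ is in $L^q$, $k_f$ is in weak $L^q$, or there is no restriction on the size of $k_f$.

Section 3 treats finitely many scenarios, and then the multistage model of [7] with stagewise constraints. In that model, a Lipschitz expected cost may have no Lipschitz integrand, even under convex constraints, and a different extension process is needed. The case $p=\infty$ is not considered.

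## 1. EXTENSION OF UNIFORMLY CONTINUOUS INTEGRAL FUNCTIONALS

**1.1.** Throughout, $(S,\mathcal S,\nu)$ is a complete $\sigma$-finite measure space, $1<p<\infty$, $1/p+1/q=1$, and $|\cdot|$ is the Euclidean norm. The multifunction $\Gamma:S\rightrightarrows\mathbb R^n$ is measurable, with nonempty closed values. We suppose that

$$\mathcal T=\{x\in L^p_{\mathbb R^n}\mid x(s)\in\Gamma(s)\text{ a.e.}\}$$

contains an element $\bar x$. We use the projection theorem, Aumann's selection theorem and Castaing representations as given in [1], Chapter III.

**Definition 1.1.** An *integrand on $\Gamma$* is a jointly measurable function $f:\operatorname{gr}\Gamma\to\mathbb R$ such that $f(\cdot,x(\cdot))$ is integrable for each $x\in\mathcal T$. An *integral extension* of $I_f$ is a functional $I_g$, where $g$ is an integrand on the constant multifunction $\mathbb R^n$, such that $I_g=I_f$ on $\mathcal T$.

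A *modulus* is a nondecreasing function $\Omega:\mathbb R_+\to\mathbb R_+$ with $\Omega(0)=0$. We say that $I_f$ has modulus $\Omega$ if $|I_f(x)-I_f(y)|\le\Omega(\|x-y\|_p)$ on $\mathcal T$. Put

$$\omega_f(s,r)=\sup\{f(s,a)-f(s,b)\mid a,b\in\Gamma(s),\ |a-b|\le r\}.$$

**LEMMA 1.1.** *$I_f$ has modulus $\Omega$ if and only if*

$$\int_S\omega_f(s,r(s))\,d\nu(s)\le\Omega(\|r\|_p)\quad\text{for all }0\le r\in L^p.\tag{1.1}$$

*Proof.* Sufficiency is clear. For necessity, note that $\omega_f(s,r(s))$ is measurable by the projection theorem. Given an integer $j$, choose measurable selections $a,b$ with $|a-b|\le r$ and

$$f(s,a(s))-f(s,b(s))\ge\min\{j,\ (1-1/j)\,\omega_f(s,r(s))\}.$$

Let $S_i\uparrow S$ be sets of finite measure on which $a$ and $b$ are bounded. Replacing $a$ and $b$ by $\bar x$ outside $S_i$ gives two elements of $\mathcal T$. So the integral of the right-hand side over $S_i$ is at most $\Omega(\|r\|_p)$. Let $i\to\infty$, then $j\to\infty$. ∎

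Taking $\Omega=0$, we see that *if $I_g$ extends $I_f$, then $g(s,\cdot)-f(s,\cdot)$ is constant on $\Gamma(s)$ for almost every $s$.*

**1.2. The extension theorem.** With a modulus $\Omega$ we associate

$$\Omega^*(\varepsilon)=\sup\Big\{\int_0^1\Omega(\rho(\theta))\,d\theta\ \Big|\ \rho\ge0\text{ nonincreasing},\ \int_0^1p\,\theta^{p-1}\rho(\theta)^p\,d\theta\le\varepsilon^p\Big\}.$$

Let $\mathcal R$ be the countable set of nonnegative nonincreasing step functions on $(0,1)$ with rational values and breakpoints. Define

$$\hat\omega_f(s,r)=\sup\Big\{\int_0^1\omega_f(s,R(\theta))\,d\theta\ \Big|\ R\in\mathcal R,\ \int_0^1R\,d\theta\le r\Big\}.$$

This function is nondecreasing in $r$ and vanishes at $0$. It is concave in $r$, as one sees by mixing the distributions of two step functions. If it is finite at one $r>0$, it is therefore finite and continuous on $(0,\infty)$, subadditive, and at least $\omega_f(s,\cdot)$.

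**THEOREM 1.1.** *Suppose that $I_f$ has modulus $\Omega$, that $\Omega^*$ is finite, and that $\Omega^*(\varepsilon)\to0$ as $\varepsilon\to0$. Then*

$$\int_S\hat\omega_f(s,r(s))\,d\nu(s)\le\Omega^*(\|r\|_p)\quad\text{for all }0\le r\in L^p,\tag{1.2}$$

*and the integrand*

$$g(s,x)=\inf_{u\in\Gamma(s)}\{f(s,u)+\hat\omega_f(s,|x-u|)\}$$

*defines an integral extension of $I_f$ with modulus $\Omega^*$ on $L^p_{\mathbb R^n}$.*

*Proof.* Enumerate $\mathcal R$, starting with $0$. Among its first $j$ elements, let $R(s,\cdot)$ be the first one which is best in the definition of $\hat\omega_f(s,r(s))$. Since $\theta R(s,\theta)\le\int_0^\theta R(s,\cdot)$, we have

$$\int_0^1p\,\theta^{p-1}R(s,\theta)^p\,d\theta\le\int_0^1\frac{d}{d\theta}\Big(\int_0^\theta R(s,\cdot)\Big)^pd\theta\le r(s)^p.$$

Hence $\rho(\theta)=\|R(\cdot,\theta)\|_p$ is a competitor in the definition of $\Omega^*(\|r\|_p)$. Applying (1.1) for each $\theta$, we get

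$$\int_S\int_0^1\omega_f(s,R(s,\theta))\,d\theta\,d\nu(s)\le\int_0^1\Omega(\rho(\theta))\,d\theta\le\Omega^*(\|r\|_p).$$

Monotone convergence as $j\to\infty$ gives (1.2).

Apply (1.2) to $r=h/j$, where $0<h\in L^p$. It follows that $\hat\omega_f(s,\cdot)$ is finite and continuous on $\mathbb R_+$ outside a null set, which we discard. By subadditivity, as in [8], $g(s,\cdot)$ is finite, agrees with $f(s,\cdot)$ on $\Gamma(s)$, and satisfies

$$|g(s,x)-g(s,y)|\le\hat\omega_f(s,|x-y|).$$

It is measurable in $s$ by the projection theorem, hence jointly measurable. Now (1.2) gives both the integrability of $g(\cdot,x(\cdot))$, by comparison with $\bar x$, and the modulus of $I_g$. ∎

For $0<\alpha<1$ we put

$$\sigma=\frac{p(1-\alpha)}{p-\alpha},\qquad C(p,\alpha)=p^{-\alpha/p}\sigma^{\alpha/p-1}=\frac1p\Big(\frac{p-\alpha}{1-\alpha}\Big)^{1-\alpha/p}.$$

**COROLLARY 1.1.** (a) *If $I_f$ has modulus $Lt^\alpha$ with $0<\alpha<1$, it has an integral extension with modulus $C(p,\alpha)Lt^\alpha$.*

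(b) *If $I_f$ is $L$-Lipschitz and $\mathcal T$ has finite diameter $\Delta$, it has an integral extension whose modulus at $\varepsilon\le\Delta$ is at most*

$$L\varepsilon\big[1+p^{-1/p}(\log(\Delta/\varepsilon))^{1/q}\big].$$

*Proof.* (a) By Hölder's inequality, a competitor $\rho$ satisfies

$$\int_0^1\rho^\alpha d\theta\le\varepsilon^\alpha\Big(\int_0^1(p\theta^{p-1})^{-\alpha/(p-\alpha)}d\theta\Big)^{1-\alpha/p}=C(p,\alpha)\,\varepsilon^\alpha.$$

(b) Take $\Omega(t)=L\min(t,\Delta)$. The interval $(0,\varepsilon/\Delta)$ contributes at most $L\varepsilon$. By Hölder's inequality, the rest contributes at most $L\varepsilon\big(\int_{\varepsilon/\Delta}^1p^{-q/p}\theta^{-1}d\theta\big)^{1/q}$. ∎

**1.3. Sharpness.** A two-point constraint is extremal.

**THEOREM 1.2.** *Let $n=1$, let $\Gamma(s)=\{0,1\}$, and let $\nu$ be Lebesgue measure.*

(a) *Let $\Omega$ be a continuous modulus such that $\Theta(v)=\Omega(v^{1/p})$ is concave. On $S=(0,\infty)$ there is an $I_f$ with modulus $\Omega$ such that every modulus of every integral extension is at least $\Omega^*/2$.*

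(b) *For $0<\alpha<1$, there is on $S=(0,1)$ an $I_f$ with modulus $t^\alpha$ whose integral extensions all have $\alpha$-Hölder constant at least $C(p,\alpha)$.*

*Proof.* (a) Take $f(s,x)=\Theta'(s)x$. Since $\Theta'$ is nonincreasing, $\int_A\Theta'\le\Theta(\nu(A))$, so $I_f$ has modulus $\Omega$. Let $I_g$ be an extension. Then $\omega_g(s,\cdot)$ is subadditive and $\omega_g(s,1)\ge\Theta'(s)$ a.e. Hence

$$\omega_g(s,r)\ge\Theta'(s)/\lceil1/r\rceil\ge\Theta'(s)\,r/2\quad\text{for }0<r\le1.$$

Given a competitor $\rho$ for $\Omega^*(\varepsilon)$, let $r:S\to[0,1]$ be nonincreasing, with $\nu\{r>\theta\}=\rho(\theta)^p$ for almost every $\theta$. Then $\|r\|_p\le\varepsilon$ and $\int_S\Theta'r=\int_0^1\Omega(\rho)$. Lemma 1.1, applied to $g$, gives the assertion.

(b) Take the same $f$ with $\Theta(v)=v^\beta$, $\beta=\alpha/p$. Let $I_g$ be an extension with finite Hölder constant $H$, and write $\omega=\omega_g(s,\cdot)$.

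Integrating $\omega(v)\le\omega(t)+\omega(v-t)$ over $t\in(0,v)$ gives $v\omega(v)\le2\int_0^v\omega$. So $v^{-2}\int_0^v\omega$ is nonincreasing, and at $v=1$ it is at least $\omega(1)/2\ge\Theta'(s)/2$. Therefore

$$\int_0^V\omega_g(s,\min(1,v))\,dv\ge\Theta'(s)\int_0^V\min(1,v)\,dv\quad\text{for all }V>0.\tag{1.3}$$

Put $\gamma=p(p-1)/(p-\alpha)$, so that $p-\gamma=1-\gamma\beta=\sigma$. For $0<u<u_0<1$, let $r_u(s)=\min(1,us^{-1/\gamma})$. Since $\nu\{r_u>\theta\}=\min(1,(u/\theta)^\gamma)$ for $0<\theta<1$, we find

$$\|r_u\|_p^p\le\frac p\sigma u^\gamma,\qquad\int_0^1\Theta'r_u\,ds\ge\frac{1-u_0^\sigma}{\sigma}\,u^{\gamma\beta}.$$

Write (1.1) for $g$ and $r_u$, integrate over $u\in(0,u_0)$, and use (1.3) for each $s$. This gives $(1-u_0^\sigma)/\sigma\le H(p/\sigma)^\beta$. Letting $u_0\to0$, we obtain $H\ge C(p,\alpha)$. ∎

**Remarks.** For $\Omega(t)=\min(t,1)$, the example in (a) can be restricted to $(0,1)$. The competitors $\rho(\theta)=\min(1,c/\theta)$ then show that the order in Corollary 1.1(b) is optimal.

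The proof of Theorem 1.1 is also valid for $p=1$. In that case $\Omega^*=\Omega$ for concave $\Omega$, by Jensen's inequality, and nothing is lost.

## 2. EXTENSION OF LIPSCHITZ INTEGRAL FUNCTIONALS

**2.1.** Let $L(f)$ be the Lipschitz constant of $I_f$ on $\mathcal T$. Let $E(f)\in[0,\infty]$ be the infimum of the Lipschitz constants of its integral extensions. We denote by $e_p(\Gamma)$ the least $C\ge1$ such that $E(f)\le CL(f)$ for all $f$, and set $e_p(\Gamma)=\infty$ if there is none.

Let $F\subset\mathbb R^n$ be closed. For $r>0$, let $d_r(a,b)\in[0,\infty]$ be the infimum of the lengths of finite chains in $F$ joining $a$ to $b$ with steps shorter than $r$. By the Arzelà–Ascoli theorem, $d_0=\sup_{r>0}d_r$ is the length of a shortest curve in $F$ joining the two points. The *distortion* of $F$ (see [5]) is

$$D(F)=\sup_{a\ne b}\frac{d_0(a,b)}{|a-b|},$$

with $D(F)=1$ for a singleton. The set $F$ is *quasiconvex* if $D(F)<\infty$.

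The intermediate points of a chain may be taken in any dense subset of $F$, and $d_r:F\times F\to[0,\infty]$ is continuous. A Castaing representation thus shows that $d_r$, computed in $\Gamma(s)$, is jointly measurable, and that $s\mapsto D(\Gamma(s))$ is measurable.

Recall that $k_f(s)=\sup_{r>0}\omega_f(s,r)/r$, and put $\ell_f(s)=\liminf_{r\downarrow0}\omega_f(s,r)/r$.

**PROPOSITION 2.1.** *Suppose that $L(f)<\infty$. Then*

(a) *$\|\ell_f\|_q\le L(f)$, and $|f(s,a)-f(s,b)|\le\ell_f(s)\,d_0(a,b)$ whenever $a,b\in\Gamma(s)$ and $0<d_0(a,b)<\infty$;*

(b) *$E(f)=\|k_f\|_q$; when finite, this value is attained by the integrand $f_{\Gamma,k}$ of* [7] *with $k=k_f$.*

*Proof.* (a) Apply (1.1) to $r=h/j$, where $0\le h\in L^p$. Fatou's lemma gives $\int\ell_fh\le L(f)\|h\|_p$, which is the first assertion. Subdividing a shortest curve gives

$$|f(s,a)-f(s,b)|\le\lceil d_0(a,b)/r\rceil\,\omega_f(s,r),$$

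and the second assertion follows as $r\downarrow0$.

(b) An extension $g$ satisfies $k_f\le k_g\le\ell_g$ a.e., because $\mathbb R^n$ is convex. So $L(g)\ge\|k_f\|_q$ by (a). Conversely, $f_{\Gamma,k}(s,x)=\inf_{u\in\Gamma(s)}\{f(s,u)+k(s)|x-u|\}$ is $k(s)$-Lipschitz in $x$, and Hölder's inequality applies. ∎

For lower bounds we use the weak $L^q$ norm

$$[c]_q=\sup\Big\{\nu(A)^{-1/p}\int_A|c|\,d\nu\ \Big|\ 0<\nu(A)<\infty\Big\},$$

whose finiteness defines $L^{q,\infty}$. For a constant $\rho>0$, Chebyshev's inequality and Lemma 1.1 give

$$\omega_f(s,r)\le b(s)\,r+c(s)\mathbf 1_{\{r\ge\rho\}}\ \text{ for all }s,r\quad\Longrightarrow\quad L(f)\le\|b\|_q+[c]_q/\rho.\tag{2.1}$$

From each integrand constructed below we tacitly subtract its value at $\bar x(s)$. The estimates for $\omega_f$ then ensure the integrability required in Definition 1.1.

**2.2. The best constant.**

**THEOREM 2.1.** *If $\nu$ is atomless and $1<p<\infty$, then*

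$$e_p(\Gamma)=\operatorname*{ess\,sup}_{s\in S}D(\Gamma(s)).$$

*If this quantity is infinite, some Lipschitz integral functional on $\mathcal T$ has no Lipschitz integral extension. The inequality $\le$ holds for every $\nu$.*

*Proof.* If $D(\Gamma(s))\le D<\infty$ a.e., Proposition 2.1 gives $E(f)=\|k_f\|_q\le D\|\ell_f\|_q\le DL(f)$.

Now let $1\le D'<\operatorname{ess\,sup}D(\Gamma(s))$. By countability, there are a set $A$ of finite positive measure, constants $\rho,H>0$, and selections $a,b$ from a Castaing representation, such that on $A$

$$0<D'|a(s)-b(s)|\le\min\{d_\rho(a(s),b(s)),H\}.$$

For $0\le c\in L^q$ vanishing outside $A$, put

$$f(s,x)=c(s)\min\{d_\rho(a(s),x),H\}.$$

Then $k_f\ge D'c$. Moreover $\omega_f(s,r)\le c(s)r$ for $r<\rho$, and $\omega_f(s,r)\le Hc(s)$ for all $r$. By (2.1),

$$E(f)\ge D'\|c\|_q,\qquad L(f)\le\|c\|_q+(H/\rho)\,[c]_q.\tag{2.2}$$

Since $A$ is atomless, it carries a function distributed like $t^{-1/q}$ on $(0,\nu(A))$. Its truncations make $[c]_q/\|c\|_q$ arbitrarily small. Hence $e_p(\Gamma)\ge D'$.

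If the essential supremum is infinite, choose disjoint sets $A_j$ of positive measure on which $D(\Gamma(s))>4^j$. The construction above gives integrands $f_j$, vanishing outside $A_j$, with $L(f_j)\le2^{-j}$ and $E(f_j)\ge2^j$. Their sum $f$ has $L(f)\le1$ and $k_f\notin L^q$. ∎

**2.3. Constant constraints.** In this subsection, $\nu$ is finite and $\Gamma(s)=F$, a closed set with at least two points.

**Definition 2.1.** The set $F$ is of *type I* if it is quasiconvex. It is of *type II* if it is not quasiconvex but there are $C\ge1$ and $0<r_0\le r_1$ such that

$$d_0(a,b)\le C|a-b|\quad\text{for all }a,b\in F\text{ with }|a-b|\le r_0,\tag{2.3}$$

$$d_{r_1}(a,b)\le C|a-b|\quad\text{for all }a,b\in F.\tag{2.4}$$

Otherwise it is of *type III*.

Convex sets and circles are of type I. Finite sets and $\mathbb Z^n$ are of type II. The Cantor set violates (2.3) and a parabola violates (2.4), so both are of type III.

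**LEMMA 2.1.** (a) *If $F$ is of type II, there is $\rho_*\in(0,\infty)$ with the following property. Whenever $0<\rho<\rho_*<\rho'$ and $\eta>0$, some $\varphi:F\to[0,1]$ satisfies*

$$k_\varphi\ge1/\rho',\qquad\omega_\varphi(r)\le\eta r+\mathbf 1_{\{r\ge\rho\}}.$$

(b) *Let $F$ be of type III, let $(S_j)$ be a finite or countable partition of $S$ into sets of measures $w_j>0$, and let $\eta>0$. Then some integrand $f$ satisfies $k_f=w_j^{-1/q}$ on each $S_j$ and $L(f)\le1+\eta$.*

*Proof.* (a) Let $\rho_*$ be the supremum of those $r$ for which $d_0(a,b)/|a-b|$ is bounded over $0<|a-b|\le r$. It is positive by (2.3). It is finite, since otherwise (2.4) would make $F$ quasiconvex.

For every $M$ there are thus $a,b\in F$ with $|a-b|\le\rho'$ and $d_0(a,b)\ge M$. The function $\varphi=\min\{1,d_0(a,\cdot)/M\}$ has the required properties when $M$ is large.

(b) Choose $\eta_j\in(0,1)$ with $2\sum\eta_j\le\eta$. For each $j$ there are $a,b\in F$ and $r'>0$ such that

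$$d_{r'}(a,b)>r'':=|a-b|/\eta_j.$$

If (2.3) fails for all constants, $r''$ can be taken arbitrarily small. If (2.4) fails for all constants, $r'$ can be taken arbitrarily large.

The function $\min\{\eta_jd_{r'}(a,\cdot),|a-b|\}$ has a finite Lipschitz constant, which is at least $1$. Dividing by that constant, we obtain $\varphi_j$ with

$$k_{\varphi_j}=1,\qquad\omega_{\varphi_j}(r)\le\eta_jr+r\mathbf 1_{\{r'\le r\le r''\}}.$$

Set $f(s,\cdot)=w_j^{-1/q}\varphi_j$ on $S_j$. If $r(\cdot)\ge0$ and $\|r\|_p=\varepsilon$, then

$$\int_{S_j}\omega_f(s,r(s))\,d\nu\le\eta_j\varepsilon+\min\Big\{\varepsilon,\ w_j^{1/p}r'',\ \frac{\varepsilon^p}{(w_j^{1/p}r')^{p-1}}\Big\}.$$

The minimum is at most $\eta_j\varepsilon$ unless $\varepsilon$ lies in

$$J_j=\big[\eta_j^{1/(p-1)}w_j^{1/p}r',\ w_j^{1/p}r''/\eta_j\big].$$

Choosing the $\varphi_j$ one after another, we can make these intervals pairwise disjoint. Summing over $j$ then gives at most $(1+2\sum\eta_j)\varepsilon$. ∎

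**THEOREM 2.2.** *Let $\nu$ be finite and atomless, let $\Gamma(s)=F$, and let $k:S\to\mathbb R_+$ be measurable. An integrand with $L(f)<\infty$ and $k_f\ge k$ a.e. exists*

(i) *if and only if $k\in L^q$, when $F$ is of type I;*

(ii) *if and only if $k\in L^{q,\infty}$, when $F$ is of type II;*

(iii) *always, when $F$ is of type III.*

*Proof.* (i) Necessity follows from Proposition 2.1(a). For sufficiency take $f(s,x)=k(s)|x-a|$, where $a\in F$.

(ii) By (2.4), $k_f(s)$ is at most $C$ times the supremum of the difference quotients over pairs at distance less than $r_1$. With (2.3) and Proposition 2.1(a), this gives

$$k_f\le C\max\{C\ell_f,\ \omega_f(\cdot,r_1)/r_0\}.$$

Here $\ell_f\in L^q$, and (1.1) with $r=r_1\mathbf 1_A$ gives $[\omega_f(\cdot,r_1)]_q\le r_1L(f)$. So $k_f\in L^{q,\infty}$.

Conversely, fix $\rho,\rho'$ in Lemma 2.1(a), and let $\varphi_j$ correspond to $\eta=1/j$. Put $f(s,\cdot)=\rho'k(s)\varphi_j$ where $j-1\le k(s)<j$. Then $k_f\ge k$, and (2.1) applies with $b=\rho'$ and $c=\rho'k$.

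(iii) Divide each set $\{j-1\le k<j\}$ of positive measure into finitely many pieces of measure at most $j^{-q}$, and apply Lemma 2.1(b). ∎

## 3. EXTENSION OF EXPECTED COSTS IN STOCHASTIC PROGRAMS

**3.1. Finitely many scenarios.** Let $e_{p,m}(F)$ denote $e_p(\Gamma)$ when $S$ consists of $m$ equally likely points and $\Gamma(s)=F$. The three types give three rates of growth. In the last two, the leading constant does not depend on $F$.

**THEOREM 3.1.** *Let $1<p<\infty$, and let $F\subset\mathbb R^n$ be closed, with at least two points.*

(i) *If $F$ is of type I, then $e_{p,m}(F)\le D(F)$ and $e_{p,m}(F)\to D(F)$ as $m\to\infty$.*

(ii) *If $F$ is of type II, there is a constant $K=K(F,p)$ such that, for all $m$,*

$$p^{-q}\log m\le e_{p,m}(F)^q\le p^{-q}\log m+K.$$

(iii) *If $F$ is of type III, then $e_{p,m}(F)=m^{1/q}$ for all $m$.*

*Proof.* Multiplying $\nu$ by a constant leaves $E(f)/L(f)$ unchanged, so we use the counting measure. The decreasing sequence $c_i=i^{1/p}-(i-1)^{1/p}$ satisfies

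$$[c]_q=1,\qquad\|c\|_q^q\ge p^{-q}\sum_{i\le m}1/i\ge p^{-q}\log m.$$

Assertion (i) follows from Theorem 2.1 and from (2.2) with this $c$. For (iii), varying one coordinate shows that $k_f(i)\le L(f)$, so $e_{p,m}(F)\le m^{1/q}$. Lemma 2.1(b) gives the reverse inequality.

For the lower bound in (ii), take $f(i,\cdot)=c_i\varphi$ with $\varphi$ from Lemma 2.1(a). Then $E(f)\ge\|c\|_q/\rho'$ and $L(f)\le\eta\|c\|_q+1/\rho$. Let $\eta\to0$ and $\rho,\rho'\to\rho_*$.

For the upper bound, suppose that $L(f)\le1$. For each $i$, choose any two distinct points of $F$. Let $\delta_i$ be their distance, and let $\kappa_i\le1$ be the absolute difference quotient of $f(i,\cdot)$ between them. We must bound $\sum\kappa_i^q$.

The indices with $\kappa_i<m^{-1/q}$ contribute at most $1$. Those with $\delta_i\le r_0$ contribute at most $C^q$, by (2.3) and Proposition 2.1(a). We discard both groups.

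Put

$$\psi_i(t)=q\,t^{q-1}\sup_{r\ge0}\{\omega_f(i,r)-tr^p/p\}\ge0.$$

By (1.1) and Young's inequality $\|r\|_p\le t\|r\|_p^p/p+t^{1-q}/q$, we have

$$\sum_i\psi_i(t)\le1\quad\text{for all }t>0.\tag{3.1}$$

Let $\chi(\tau)=q\tau^{q-1}(1-\tau/p)^+$. For $b,r>0$, a substitution shows that

$$\omega_f(i,r)\ge br\quad\Longrightarrow\quad\psi_i(t)\ge b^q\chi(tr^{p-1}/b).\tag{3.2}$$

We also have

$$\chi(1)=1,\qquad\int_0^\infty\chi\,\frac{d\tau}\tau=\frac{p^q}q,\qquad\int_0^{\tau_0}\chi\,\frac{d\tau}\tau\le p\,\tau_0^{q-1}.$$

Choose $R\ge\max(1,2r_1)$ with $(5C)^{-q}(p-1)\log(R/(2r_1))\ge p^q/q$, and set

$$t_0=m^{-1/q}R^{1-p}/(5C),\qquad t_1=p\,r_0^{1-p}.$$

*Case $r_0<\delta_i\le R$.* Apply (3.2) with $b=\kappa_i$ and $r=\delta_i$. The resulting lower bound vanishes for $t\ge t_1$, and $t_0^{q-1}\le m^{-1/p}$. Hence

$$\int_{t_0}^{t_1}\psi_i\,\frac{dt}t\ge\frac{p^q}q\kappa_i^q-p\,\kappa_i\delta_i\,m^{-1/p}.$$

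By (1.1), the sum of $\kappa_i\delta_i$ over these indices is at most $Rm^{1/p}$.

*Case $\delta_i>R$.* Join the two points by a chain of length at most $2C\delta_i$ with steps shorter than $r_1$. For $r\in[2r_1,R]$, cut it into consecutive blocks of length at most $r$, all but the last being longer than $r/2$. There are at most $5C\delta_i/r$ blocks, so $\omega_f(i,r)\ge br$ with $b=\kappa_i/(5C)$.

By (3.2), $\psi_i(t)\ge b^q$ at all points $t=br^{1-p}$ with $r\in[2r_1,R]$. These points lie in $[t_0,t_1]$. The choice of $R$ therefore gives

$$\int_{t_0}^{t_1}\psi_i\,\frac{dt}t\ge\frac{p^q}q\kappa_i^q.$$

Summing over both cases and using (3.1), we obtain

$$\frac{p^q}q\sum\kappa_i^q\le\log\frac{t_1}{t_0}+pR=\frac1q\log m+K'(F,p).$$

Restoring the discarded indices and taking the supremum over the chosen pairs completes the proof. ∎

**3.2. The multistage problem and the data.** We follow the model of [7], Section 3.

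A. *The observations.* The vector $\xi=(\xi_1,\dots,\xi_N)$ has law $P$ on a Borel subset $\Xi$ of a Euclidean space. The $\sigma$-field generated by $\xi_1,\dots,\xi_k$ and the $P$-null sets is denoted by $\mathcal B_k$.

B. *The decision rules.* The space $\mathcal N_p$ consists of the rules $u=(u_1,\dots,u_N)$ with $u_k\in L^p_{\mathbb R^{n_k}}(\mathcal B_k)$. We assume that the constraints are stagewise:

$$\Gamma(\xi)=\Gamma_1(\xi)\times\dots\times\Gamma_N(\xi),$$

where $\Gamma_k$ is closed-valued and $\mathcal B_k$-measurable. The set $\mathcal T_k$ of its $\mathcal B_k$-measurable $L^p$-selections is assumed nonempty. The admissible rules form $\mathcal U=\mathcal T_1\times\dots\times\mathcal T_N$.

C. *The cost.* The function $f:\operatorname{gr}\Gamma\to\mathbb R$ is measurable, and integrable along each $u\in\mathcal U$. It need not be separable across stages. An integral extension of $I_f$ to $\mathcal N_p$ is defined as in Definition 1.1.

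Lipschitz assumptions placed directly on the objective functional are used, for instance, in [2]. With two stages they no longer imply $(\mathcal A_2)$, even for convex constraints.

**Example.** Let $\xi_1,\xi_2$ be independent and uniform on $[0,1]$. Take $\Gamma=[0,1]^2$ and $f(\xi,u)=u_2\mathbf 1_{\{\xi_2\le u_1\}}$. On $\mathcal U$,

$$|I_f(u)-I_f(u')|\le\|u_1-u_1'\|_1+\|u_2-u_2'\|_1.$$

Suppose that $I_g=I_f$ on $\mathcal U$. Testing with the rules $(t,\mathbf 1_A)$ gives, almost surely,

$$g(\xi,t,1)-g(\xi,t,0)=\mathbf 1_{\{\xi_2\le t\}}\quad\text{for all rational }t\in[0,1].$$

So every integrand representing this cost is almost surely discontinuous.

**3.3. Extension to all nonanticipative rules.** We replace the infimal convolution by Whitney's linear process [10], applied one stage at a time.

**THEOREM 3.2.** *Under assumptions A–C, suppose that for each $k$ the cost $I_f$ has modulus $\Omega_k$ in $u_k\in\mathcal T_k$, uniformly in the other admissible components. Suppose also that for each $k$ one of the following holds:*

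(i) *$\Omega_k^*$ is finite and tends to $0$ at $0$; we then put $\tilde\Omega_k=\Omega_k^*$;*

(ii) *$\Omega_k(t)=L_kt$ and $D(\Gamma_k(\xi))\le D_k<\infty$ a.s.; we then put $\tilde\Omega_k(t)=D_kL_kt$.*

*Then $I_f$ has an integral extension $I_g$ to $\mathcal N_p$ such that*

$$|I_g(u)-I_g(u')|\le\sum_{k=1}^N\tilde\Omega_k(c_k\|u_k-u_k'\|_p),$$

*where $c_k$ depends only on $n_k$.*

*Proof.* Let $F\subset\mathbb R^d$ be nonempty and closed. Consider the pairs $(j,a)$ with

$$j\in\mathbb Z,\qquad a\in2^jd^{-1/2}\mathbb Z^d,\qquad2\cdot2^j\le\operatorname{dist}(a,F)<8\cdot2^j,$$

and let $y_{j,a}$ be a point of $F$ nearest to $a$. For $z\in F$, let $\mu_z$ be the unit mass at $z$. For $\delta=\operatorname{dist}(z,F)>0$, let $\mu_z$ be the probability measure giving to the points $y_{j,a}$ masses proportional to $(1-2^{-j}|z-a|)^+$.

A weight can be positive only if $\delta/9<2^j<\delta$. One weight is at least $1/2$, as we see by taking $3\cdot2^j\le\delta<6\cdot2^j$. So $\mu_z$ has at most $M(d)$ atoms, all within $9\delta$ of $z$.

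If $|z-z'|<\delta/2$, then $\mu_z$ and $\mu_{z'}$ differ by $O(|z-z'|/\delta)$ in total variation, and are carried by a set of diameter $O(\delta)$. Otherwise they are carried by a set of diameter $O(|z-z'|)$. In both cases they have a coupling with mean distance at most $c(d)|z-z'|$. By Jensen's inequality, if $\omega_\varphi\le\hat\omega$ with $\hat\omega$ concave and nondecreasing, then

$$\Big|\int\varphi\,d\mu_z-\int\varphi\,d\mu_{z'}\Big|\le\hat\omega(c(d)|z-z'|).\tag{3.3}$$

For $F=\Gamma_k(\xi)$, the nearest points can be chosen $\mathcal B_k$-measurably. We denote the resulting measures by $\mu_{\xi,z}$.

Suppose that the constraints of stages $1,\dots,k-1$ have already been removed, and call the current integrand $f$. Writing $w$ for the components other than the $k$-th, put

$$\tilde f(\xi,z,w)=\int f(\xi,y,w)\,\mu_{\xi,z}(dy).$$

This agrees with $f$ for $z\in\Gamma_k(\xi)$. For $u_k\in L^p(\mathcal B_k)$, the measure $\mu_{\xi,u_k(\xi)}$ has $\mathcal B_k$-measurable masses $\lambda_1,\dots,\lambda_M$ at points $a_1(\xi),\dots,a_M(\xi)$, with $a_i\in\mathcal T_k$. Hence $\tilde f$ is integrable along $(u_k,w)$.

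For $\theta\in(0,1)$, let $a_\theta\in\mathcal T_k$ equal $a_i$ on the set where $\sum_{l<i}\lambda_l\le\theta<\sum_{l\le i}\lambda_l$. Then

$$I_{\tilde f}(u_k,w)=\int_0^1I_f(a_\theta,w)\,d\theta.$$

So the moduli in all the other components are preserved.

Now fix the rule $w$. After choosing Borel versions, let $h(\xi,y)$ be the integral of $f(\cdot,y,w(\cdot))$ against a regular conditional distribution given $\mathcal B_k$. We set $h=0$ where this integral does not converge absolutely. Then $h$ is an integrand on $\Gamma_k$ over $(\Xi,\mathcal B_k,P)$, and $I_h=I_f(\cdot,w)$ has modulus $\Omega_k$. Since the $\lambda_i$ and $a_i$ are $\mathcal B_k$-measurable,

$$I_{\tilde f}(u_k,w)=\int_\Xi\int h(\xi,y)\,\mu_{\xi,u_k(\xi)}(dy)\,dP(\xi).$$

By (3.3), with $c_k=c(n_k)$,

$$|I_{\tilde f}(u_k,w)-I_{\tilde f}(u_k',w)|\le\int_\Xi\hat\omega_h(\xi,c_k|u_k-u_k'|)\,dP\le\tilde\Omega_k(c_k\|u_k-u_k'\|_p).$$

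In case (i), the last inequality is (1.2). In case (ii), it follows from $\hat\omega_h(\xi,r)\le k_h(\xi)r$ and $\|k_h\|_q\le D_kL_k$. After $N$ steps we obtain $g$. ∎

**COROLLARY 3.1.** *Assume A and B, let $1<p<\infty$, and suppose that the law of $\xi_1$ is atomless. Every expected cost which is Lipschitz on $\mathcal U$ has a Lipschitz integral extension to $\mathcal N_p$ if and only if each function $\xi\mapsto D(\Gamma_k(\xi))$ is essentially bounded.*

*Proof.* Sufficiency is case (ii) of Theorem 3.2. Suppose that $D(\Gamma_k(\cdot))$ is not essentially bounded. Since $\mathcal B_k$ is atomless, Theorem 2.1 gives a Lipschitz cost, depending on $u_k$ alone, with no Lipschitz integral extension to $L^p(\mathcal B_k)$. An extension to $\mathcal N_p$ would provide one, by fixing the other components at admissible values and conditioning on $\mathcal B_k$ as above. ∎

**Remark.** The constants in Corollary 1.1 and Theorem 2.1 involve no dimensional factor. We do not know whether the constants $c_k$ of Theorem 3.2 can also be chosen independently of the dimension.
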